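\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Dt}{\widetilde{D}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{An elementary proof of denoising for optimized sampling\\ in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling the rows of a unitary matrix in proportion to their squared local coherences allows a signal near a union of subspaces to be recovered from few measurements. Plan, Scott, Sheng and Yilmaz proved that, for this scheme, the error due to Gaussian noise decays as the inverse square root of the number of measurements. We give a short proof of their theorem, with an explicit sample size and a slightly smaller error bound. The proof needs no upper isometry bound and no truncation operator, and it treats real and complex measurements together. It also needs neither the matrix Bernstein inequality nor Gaussian concentration: every probability estimate comes directly from Markov's inequality.
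\end{abstract}

\section{Introduction}

In compressed sensing with a subsampled unitary matrix, a signal $x_0\in\R^n$ is observed through
\[
b=SFx_0+\eta ,
\]
where $F$ is unitary, $S$ selects and rescales $m$ of its rows, and $\eta$ is noise. The signal lies near a prior set $\cQ$ whose differences belong to a union of low-dimensional subspaces. The set of sparse vectors is one such prior, and the range of a ReLU generative network \cite{BJPD} is another.

\subsection*{Optimized sampling and denoising}

It pays to favor the rows of $F$ that are well aligned with the prior, and to compensate with a diagonal preconditioner at the reconstruction stage \cite{PVW,KW}. The preconditioner, however, magnifies the noise on rarely sampled rows. Plan, Scott, Sheng and Yilmaz \cite[Theorem~2.7]{PSSY} showed that for the optimized sampling distribution and Gaussian noise, the resulting error is nevertheless of order $1/\sqrt m$. Theirs is the only proof we know of. The later work \cite{PSY} on Bernoulli sampling reuses its central recovery theorem.

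\subsection*{Where to project the noise}

Write $\Dt$ for the preconditioner and $A=\Dt SF$. The main task is to bound $\re\langle Ah,\Dt\eta\rangle$ as $h$ runs over a subspace $\cU$. In \cite{PSSY}, the anisotropic vector $\Dt\eta$ is projected onto $A\cU$, and much of the proof goes into estimating the norm of $\Dt$ on that image. We move $\Dt$ across the inner product and project the isotropic vector $\eta$ onto $\Dt A\cU$. Up to scale, the squared length of this projection is a chi-squared variable, whatever $\Dt$ and $A$ are. What is left to bound is $\|\Dt Ah\|_2$, and this can be read off entry by entry.

We also measure the error by $\|Ah\|_2$ until the last line, so only a lower isometry bound is required. That bound has a short direct proof.

\paragraph{Contributions}
\begin{itemize}
\item We prove the main theorem of \cite{PSSY} at full strength (Theorem~\ref{thm:main}), with the constant $70$ in the sample complexity and with one error coefficient halved.
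\item The proof is self-contained. Its tools are the spectral theorem, Taylor's theorem in one variable, and the Cauchy--Schwarz and Markov inequalities. References are given for credit only (Section~\ref{sec:lit}).
\end{itemize}

\paragraph{Notation}
The field $\K$ is $\R$ or $\mathbb C$, $[n]=\{1,\dots,n\}$, and $\langle u,v\rangle=u^*v$. The rows of $F$ are $f_1^*,\dots,f_n^*$. A standard Gaussian vector in $\K^m$ has independent $\mathcal N(0,1)$ real coordinates, $m$ of them if $\K=\R$ and $2m$ if $\K=\mathbb C$. For symmetric operators, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

\section{Main result}

The following definitions fix the model of \cite{PSSY}.

\begin{definition}[Local coherence]
Let $F\in\K^{n\times n}$ be unitary and let $\cT\subseteq\R^n$ be a union of subspaces. The \emph{local coherences} of $F$ with respect to $\cT$ are
\[
\alpha_j=\sup\{|f_j^*h| : h\in\cT,\ \|h\|_2\le1\},\qquad j\in[n].
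\]
As in \cite{PSSY}, they are assumed to be positive.
\end{definition}

\begin{definition}[Sampling matrix]
The \emph{sampling matrix} with indices $\omega_1,\dots,\omega_m\in[n]$ is the matrix $S\in\R^{m\times n}$ given by $(Sy)_i=\sqrt{n/m}\,y_{\omega_i}$.
\end{definition}

\begin{setup}\label{setup}\mbox{}

\textbf{Prior and signal.}
The prior $\cQ\subseteq\R^n$ satisfies $\cQ-\cQ\subseteq\cT$, where $\cT\subseteq\R^n$ is a union of $M$ subspaces of dimension at most $\ell$. For a signal $x_0\in\R^n$, let $\bar x$ be a nearest point of $\cQ$ and put $x^\perp=x_0-\bar x$. (The proof uses only that $\bar x\in\cQ$.)

\textbf{Measurements.}
The matrix $F\in\K^{n\times n}$ is unitary, with local coherences $\alpha$ with respect to $\cT$, and $S$ is a sampling matrix. We observe $b=SFx_0+\eta$, where $\eta=\sigma g/\sqrt m$, $\sigma\ge0$, and $g$ is a standard Gaussian vector in $\K^m$ independent of $S$.

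\textbf{Reconstruction.}
Given $d\in\R^n$ with positive entries, set
\[
D=\Diag(d),\qquad \Dt=\Diag(d_{\omega_1},\dots,d_{\omega_m}),\qquad A=\Dt SF=SDF .
\]
A reconstruction with tolerance $\varepsilon\ge0$ is any $\hat x\in\cQ$ such that
\begin{equation}\label{eq:opt}
\|A\hat x-\Dt b\|_2^2\le\inf_{x\in\cQ}\|Ax-\Dt b\|_2^2+\varepsilon .
\end{equation}
\end{setup}

\begin{definition}[Optimized sampling]
The sampling is \emph{optimized} if $\omega_1,\dots,\omega_m$ are independent and, for all $i\in[m]$ and $j\in[n]$,
\[
\mathbb P(\omega_i=j)=p_j:=\frac{\alpha_j^2}{\|\alpha\|_2^2},
\qquad
d_j=\frac1{\sqrt{np_j}}=\frac{\|\alpha\|_2}{\sqrt n\,\alpha_j}.
\]
\end{definition}

\begin{theorem}[Denoising with optimized sampling]\label{thm:main}
Consider Setup~\ref{setup} with optimized sampling. Let $\delta\in(0,1)$ and
\[
m\ge70\,\|\alpha\|_2^2\Big(\log\ell+\log M+\log\frac1\delta\Big).
\]
With probability at least $1-\delta$, simultaneously for all $x_0\in\R^n$, all $\varepsilon\ge0$ and all $\hat x\in\cQ$ satisfying \eqref{eq:opt},
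\begin{align*}
\|\hat x-x_0\|_2\le{}&9\frac{\sigma}{\sqrt m}\|\alpha\|_2
\min\Big(\sqrt{\frac5{4\delta}},\frac1{\sqrt n\min(\alpha)}\Big)
\sqrt{\ell+\log\frac{10M}\delta}\\
&+\|x^\perp\|_2+3\|SDFx^\perp\|_2+\frac32\sqrt\varepsilon .
\end{align*}
\end{theorem}

The three ingredients of the theorem are stated in Section~\ref{sec:steps}. They are proved in Section~\ref{sec:proofs} and Appendix~\ref{app:lower}, and their failure probabilities are added in Appendix~\ref{app:union}.

\begin{remark}
Theorem~\ref{thm:main} implies \cite[Theorem~2.7]{PSSY}. There the constant in the sample size is unspecified, the coefficient of $\|SDFx^\perp\|_2$ is $6$, and $\sqrt{\ell+\log(10M/\delta)}$ is replaced by the larger quantity $\sqrt\ell+\sqrt{\log M}+\sqrt{\log(20/\delta)}$.
\end{remark}

\begin{remark}
Our $\Dt$ equals $\sqrt{m/n}\Diag(Sd)$. The factor $\sqrt{m/n}$ is not printed in \cite[Setup~2.5]{PSSY}, but it is forced by the identity $\Dt SF=SDF$, which is stated there and used throughout. The restatement of that setup in \cite[Setup~2.3]{PSY} includes it.
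\end{remark}

\section{Denoising from a lower isometry bound}\label{sec:steps}

Two deterministic properties of the sampling matrix suffice for denoising.

\begin{theorem}[Recovery with a fixed sampling matrix]\label{thm:fixed}
In Setup~\ref{setup}, let $S$ be fixed and let $\kappa\ge0$. Suppose that every $h\in\cT$ satisfies
\begin{align}
\|h\|_2&\le\tfrac32\|Ah\|_2, \label{eq:lower}\\
\|\Dt Ah\|_2&\le\kappa\max(\|h\|_2,\|Ah\|_2). \label{eq:weights}
\end{align}
Let $\gamma\in(0,1)$ and $L=\sqrt{\ell+\log(M/\gamma)}$. With probability at least $1-\gamma$, simultaneously for all $x_0$, $\varepsilon$ and $\hat x$ as in the setup,
\[
\|\hat x-x_0\|_2\le9\frac{\sigma}{\sqrt m}\kappa L+\|x^\perp\|_2+3\|Ax^\perp\|_2+\frac32\sqrt\varepsilon .
\]
\end{theorem}

The proof is in Section~\ref{sec:proofs}. Condition \eqref{eq:lower} cannot be dropped: if $\cQ=\cT$ is a subspace, it is exactly the conclusion for $\sigma=0$, $x_0=0$, $\hat x=h$ and $\varepsilon=\|Ah\|_2^2$.

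\subsection{Optimized sampling}

For optimized sampling, the entries of $Ah$ are
\begin{equation}\label{eq:entries}
(Ah)_i=\frac{\|\alpha\|_2}{\sqrt m}\cdot\frac{f_{\omega_i}^*h}{\alpha_{\omega_i}},
\end{equation}
and the second factor has modulus at most $\|h\|_2$ when $h\in\cT$. Both hypotheses of Theorem~\ref{thm:fixed} come from this formula.

\begin{lemma}[Lower isometry]\label{lem:lower}
For optimized sampling, \eqref{eq:lower} holds on all of $\cT$ with probability at least $1-\ell M\exp\big(-m/(14\|\alpha\|_2^2)\big)$.
\end{lemma}

\begin{lemma}[Effect of the preconditioner]\label{lem:weights}
For optimized sampling and $\delta\in(0,1)$, with probability at least $1-4\delta/5$, \eqref{eq:weights} holds on all of $\cT$ with
\[
\kappa=\|\alpha\|_2\min\Big(\sqrt{\frac5{4\delta}},\frac1{\sqrt n\min(\alpha)}\Big).
\]
\end{lemma}

Lemma~\ref{lem:lower} is proved in Appendix~\ref{app:lower}, and Lemma~\ref{lem:weights} in Section~\ref{sec:proofs}.

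\section{Related arguments in the literature}\label{sec:lit}

The proof in \cite{PSSY} goes through ten auxiliary results. It obtains a two-sided restricted isometry property from the matrix Bernstein inequality and controls the noise by Gaussian concentration for Lipschitz functions. To bound the Lipschitz constant, it sorts the sampled rows and solves a linear program, whose optimizer is described by a ``unit truncation'' operator. A further lemma adapts this step to complex measurements. None of these steps occurs in our proof. We do keep two ideas from that paper: the expansion of the least-squares objective, and the use of Markov's inequality on the sampled weights once $d_j\alpha_j$ is seen to be constant \cite[Lemma~3.9]{PSSY}.

Projecting Gaussian noise onto the image of each candidate subspace and taking a union bound is the textbook analysis of sparse least squares; see Rigollet and H\"utter \cite[Chapter~2]{RH}. Here it is applied to $\Dt A$, although the design matrix is $A$. That a lower isometry bound suffices for recovery is familiar from restricted eigenvalue conditions, such as the one in \cite{BJPD}. For a single subspace, Cohen and Migliorati \cite[Theorem~3]{CM} bound the expected error of weighted least squares under random noise. Adcock, Cardenas and Dexter \cite{ACD} treat unions of subspaces with deterministic noise.

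Lemma~\ref{lem:lower} is not a new inequality. It follows, with a better constant, from the matrix Chernoff bound \cite{Tropp}, and a reader who accepts that bound can skip most of Appendix~\ref{app:lower}. Our proof follows the trace-exponential method of Ahlswede and Winter \cite{AW}. Its one-step estimate, Lemma~\ref{lem:trace}, is usually deduced from the Golden--Thompson inequality. We obtain it by summing scalar inequalities over two eigenbases. This device is known as the generalized Klein inequality, and we take the idea of using it for matrix concentration from Mackey, Jordan, Chen, Farrell and Tropp \cite[Section~3.4]{MJCFT}, who combine it with exchangeable pairs. In our case a plain induction suffices.

\section{Proofs}\label{sec:proofs}

\subsection{The noise term and the recovery bound}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For $h\in\cT$, we bound either the entries of $\Dt$ or, by \eqref{eq:entries}, those of $Ah$:
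\[
\|\Dt Ah\|_2\le\frac{\|\alpha\|_2}{\sqrt n\min(\alpha)}\|Ah\|_2,
\qquad
\|\Dt Ah\|_2\le\|\alpha\|_2\Big(\frac1m\sum_{i=1}^m d_{\omega_i}^2\Big)^{1/2}\|h\|_2 .
\]
The average in parentheses has mean $\sum_jp_jd_j^2=1$. By Markov's inequality, it exceeds $5/(4\delta)$ with probability at most $4\delta/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
View $\K^m$ as a real Euclidean space with inner product $\re\langle\cdot,\cdot\rangle$. For each of the $M$ subspaces $\cU$ that make up $\cT$, let $P_\cU$ be the orthogonal projection onto the real subspace $\Dt A\cU$. Then $\|P_\cU g\|_2^2$ is a sum of at most $\ell$ squares of independent $\mathcal N(0,1)$ variables. Since $\E e^{Z^2/4}=\sqrt2\le e$ for $Z\sim\mathcal N(0,1)$, Markov's inequality gives
\[
\mathbb P(\|P_\cU g\|_2>2L)\le e^{\ell-L^2}=\gamma/M .
\]
So with probability at least $1-\gamma$, all $M$ projections have length at most $2L$. This event does not involve $x_0$, $\varepsilon$ or $\hat x$. On it, Cauchy--Schwarz followed by \eqref{eq:weights} and \eqref{eq:lower} yields
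\begin{equation}\label{eq:noise}
\re\langle\Dt Ah,g\rangle\le2L\|\Dt Ah\|_2\le3\kappa L\|Ah\|_2\qquad\text{for all }h\in\cT .
\end{equation}

Now take $h=\hat x-\bar x\in\cT$, and put $r=\Dt b-A\bar x=Ax^\perp+\Dt\eta$. Comparing $\hat x$ with $\bar x$ in \eqref{eq:opt} gives $\|Ah-r\|_2^2\le\|r\|_2^2+\varepsilon$. We expand the square and apply \eqref{eq:noise}:
\begin{align*}
\|Ah\|_2^2
&\le2\re\langle Ah,Ax^\perp\rangle+\frac{2\sigma}{\sqrt m}\re\langle\Dt Ah,g\rangle+\varepsilon\\
&\le\Big(2\|Ax^\perp\|_2+\frac{6\sigma}{\sqrt m}\kappa L\Big)\|Ah\|_2+\varepsilon .
\end{align*}
For $c\ge0$, the inequality $y^2\le cy+\varepsilon$ implies $y\le c+\sqrt\varepsilon$. Hence, by \eqref{eq:lower},
\[
\|h\|_2\le\frac32\|Ah\|_2\le3\|Ax^\perp\|_2+\frac{9\sigma}{\sqrt m}\kappa L+\frac32\sqrt\varepsilon .
\]
As $\hat x-x_0=h-x^\perp$, the triangle inequality completes the proof.
\end{proof}

\begin{remark}[Other sampling matrices]
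The general recovery bound \cite[Theorem~3.3]{PSSY}, which we do not need, also follows from Theorem~\ref{thm:fixed}. In that result $d_{\omega_1}\ge\dots\ge d_{\omega_m}$, and the noise factor is $\|\Dt\tau\|_2$, where $\tau$ is a unit vector that agrees with $SD\alpha$ before some index $k$ and vanishes after it. Take $h\in\cT$ with $\max(\|h\|_2,\|Ah\|_2)=1$, and let $y=Ah$. Since $|y_i|\le(SD\alpha)_i$, we have $(d_{\omega_i}^2-d_{\omega_k}^2)(|y_i|^2-\tau_i^2)\le0$ for each $i$. Summing gives
\[
\|\Dt y\|_2^2-\|\Dt\tau\|_2^2\le d_{\omega_k}^2(\|y\|_2^2-1)\le0 ,
\]
so \eqref{eq:weights} holds with $\kappa=\|\Dt\tau\|_2$.
\end{remark}

\section{Conclusion}

Denoising for optimized sampling rests on three facts. The preconditioned matrix does not shrink differences of prior elements by much, the squared preconditioning weights have mean one, and a Gaussian vector has a short projection onto each of $M$ fixed low-dimensional subspaces. Each is established by estimating one expectation, and together they give the theorem of \cite{PSSY} with no loss in its constants.

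\appendix

\section{Lower isometry for optimized sampling}\label{app:lower}

We add the measurements one at a time and track a trace exponential.

\begin{lemma}[One step]\label{lem:trace}
Let $H$ and $X$ be symmetric operators on a finite-dimensional real Euclidean space, with $0\preceq X\preceq\frac13I$. Then
\[
\tr e^{-H-X}\le\tr e^{-H}-\tfrac23\tr(Xe^{-H}).
\]
\end{lemma}

\begin{proof}
Take orthonormal eigenbases $(H+X)u_j=\lambda_ju_j$ and $Hv_k=\mu_kv_k$, and let $w_{jk}=\langle u_j,v_k\rangle^2$. Since $\langle u_j,Xv_k\rangle=(\lambda_j-\mu_k)\langle u_j,v_k\rangle$, Parseval's identity gives, for $q=0,1,2$,
\[
\sum_kw_{jk}(\lambda_j-\mu_k)^q=\langle u_j,X^qu_j\rangle,
\qquad
\sum_jw_{jk}(\lambda_j-\mu_k)^q=\langle v_k,X^qv_k\rangle .
\]
By Taylor's theorem and the monotonicity of the exponential, all real $\lambda,\mu$ satisfy
\begin{align*}
e^{-\lambda}&\le e^{-\mu}-(\lambda-\mu)e^{-\mu}+\tfrac12(\lambda-\mu)^2(e^{-\lambda}+e^{-\mu}),\\
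(\lambda-\mu)e^{-\lambda}&\le(\lambda-\mu)e^{-\mu}.
\end{align*}
Summing these over the pairs $(\lambda_j,\mu_k)$ with weights $w_{jk}$, we obtain
\begin{align}
\tr e^{-H-X}&\le\tr e^{-H}-\tr(Xe^{-H})+\tfrac12\tr\big(X^2(e^{-H-X}+e^{-H})\big), \label{eq:taylor}\\
\tr(Xe^{-H-X})&\le\tr(Xe^{-H}). \label{eq:mono}
\end{align}
Both exponentials are positive definite and $X^2\preceq\frac13X$. So the last term of \eqref{eq:taylor} is at most $\frac16\tr\big(X(e^{-H-X}+e^{-H})\big)$, which by \eqref{eq:mono} is at most $\frac13\tr(Xe^{-H})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix a nonzero subspace $\cU$ among the $M$ that make up $\cT$, and let $s=m/(3\|\alpha\|_2^2)$. Let $X_i$ be the symmetric operator on $\cU$ defined by the real quadratic form
\[
\langle h,X_ih\rangle=\frac{|f_{\omega_i}^*h|^2}{3\alpha_{\omega_i}^2},\qquad h\in\cU .
\]
The $X_i$ are independent, and $0\preceq X_i\preceq\frac13I$ by the definition of $\alpha$. Since $\sum_j|f_j^*h|^2=\|h\|_2^2$, we have $\E X_i=\frac smI$; in particular $\frac sm\le\frac13$. Put $H_0=0$ and $H_i=H_{i-1}+X_i$. Lemma~\ref{lem:trace} and independence give
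\[
\E\tr e^{-H_i}\le\Big(1-\frac{2s}{3m}\Big)\E\tr e^{-H_{i-1}},
\qquad\text{and therefore}\qquad
\E\tr e^{-H_m}\le\ell e^{-2s/3}.
\]
By \eqref{eq:entries}, $\langle h,H_mh\rangle=s\|Ah\|_2^2$. If \eqref{eq:lower} fails for some $h\in\cU$, then $H_m$ has an eigenvalue below $4s/9$, so $\tr e^{-H_m}>e^{-4s/9}$. By Markov's inequality, this has probability at most
\[
\ell e^{-2s/9}\le\ell\exp\big(-m/(14\|\alpha\|_2^2)\big).
\]
Summing over the $M$ subspaces proves the lemma.
\end{proof}

\section{The union bound}\label{app:union}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\ell M\ge2$, then by Lemma~\ref{lem:lower} and the assumption on $m$, condition \eqref{eq:lower} fails with probability at most $\ell M(\delta/(\ell M))^5\le\delta/16$. If $\ell=M=1$, it never fails: $\cT$ is a line, on which $|f_j^*h|=\alpha_j\|h\|_2$ for all $j$, so \eqref{eq:entries} gives $\|Ah\|_2=\|h\|_2$.

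By Lemma~\ref{lem:weights}, condition \eqref{eq:weights} with the value of $\kappa$ given there fails with probability at most $4\delta/5$. Since $g$ is independent of $S$, we may condition on any $S$ satisfying both conditions and apply Theorem~\ref{thm:fixed} with $\gamma=\delta/10$. This gives the stated error bound, except with total probability at most $\delta/16+4\delta/5+\delta/10<\delta$.
\end{proof}

\end{document}
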